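\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newcommand\cg{\mathcal G}
\newcommand\lo{\underline\lambda}
\newcommand\hi{\overline\lambda}
\newcommand\inv{\operatorname{inv}}
\newcommand\ex{\mathbb E}

\begin{document}

\begin{center}
\hrule\vskip6mm
\textbf{POLYNOMIAL RATING METHODS FOR PREFERENTIAL VOTING}\par\medskip
Claude. Autonomous unpublished manuscript
\vskip6mm\hrule
\end{center}

\begin{abstract}
Suppose that $V$ voters rank $N\ge3$ options and that each option is rated by a polynomial in the numbers of votes of each kind. We ask which degree is needed to comply with a given majority condition. For fixed $N$ and $V\to\infty$, the least degree is shown to be of order $\ln V$ for the Condorcet principle, for Smith's majority principle, and for agreement with Schulze's method of paths. As $N$ grows, the coefficient of $\ln V$ is respectively asymptotic to $\pi^{-2}N\ln N$, of order $N^2$, and of order $N^4$. For even $V$, reproducing the ranking of a continuous rating that obeys the majority principle, ties included, requires a degree linear in $V$. No real-analytic function of the vote frequencies obeys the Condorcet principle.

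\medskip\noindent\textbf{AMS subject classifications:} \textit{91B12, 91B14, 41A20, 68Q17.}
\end{abstract}
\hrule\bigskip

Many classical ways of rating the options of a preferential vote are given by very regular formulas. Borda's average ranks and the first-choice fractions are linear in the votes, and Zermelo's strengths \cite{ze} are analytic in them as long as all the scores are positive. None of these methods guarantees first place to an option that beats every other one by a majority. For methods that assign points to positions, this objection goes back to Condorcet; see Fishburn~\cite{fi}.

Camps, Mora and Saumell \cite{cms,cms2} showed that one can meet this objection and still have rates that vary continuously. Their CLC method satisfies the majority principle of Smith \cite{sm} and is compatible with Schulze's method of paths \cite{sc}. Its formulas, however, are made of maxima and minima, so the rates have corners. One may wonder whether some better formula would do without them, and in particular whether a polynomial would do.

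For a given number $V$ of voters the answer is trivially yes, since every rating is then a polynomial of degree at most $V$. The question becomes that of the least possible degree. This number has a direct meaning. A rating has degree at most $d\le V$ exactly when it can be obtained by letting every panel of $d$ voters award points according to its own ballots and adding up the points. So we are asking how many ballots must be read together in order to overcome Condorcet's objection. We answer this for large electorates, with the right dependence on both the number of voters and the number of options.

The closest earlier work that we know of belongs to the theory of threshold functions. Minsky and Papert \cite{mp} proved that no polynomials of bounded degree can tell by their sign whether two majorities of size $V$ hold at once. Beigel, Reingold and Spielman \cite{brs} achieved degree $O(\ln V)$ by means of Newman's rational approximation \cite{ne}. O'Donnell and Servedio \cite{os} gave a lower bound of order $\ln V/\ln\ln V$, and Sherstov \cite{sh} raised it to $\ln V$. The differences from the present problem are discussed in \S\,1.4.

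Section~1 states the results and section~2 explains the ideas behind them. After some preliminaries in section~3, the upper bounds are proved in section~4. Sections~5 and~6 give the basic obstructions and their consequences for smooth and continuous ratings. Sections~7--10 prove the logarithmic lower bounds.

\section{Statement of the problem and general remarks}

\paragraph{1.1}
Let $A$ be a set of $N\ge3$ options. Each of $V$ voters casts a total order on $A$. A \textbf{profile} lists how many voters cast each order. The \textbf{margin} $M_{xy}$ is the number of voters who prefer $x$ to $y$ minus the number who prefer $y$ to $x$, and $x$ \textbf{beats} $y$ when $M_{xy}>0$. We write $M^*_{xy}$ for the maximum, over all paths from $x$ to $y$, of the smallest margin along the path.

A \textbf{rating} assigns to every profile real numbers $r_x$ $(x\in A)$. As with ranks, smaller means better. Its \textbf{degree} is the least $d$ such that each $r_x$ agrees, on all profiles of $V$ voters, with a polynomial of total degree at most $d$ in the entries of the profile.

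\paragraph{1.2}
We consider four conditions, each one required for all profiles.
\begin{itemize}
\item[C] \textit{Condorcet principle.} If $x$ beats every other option, then $r_x<r_y$ for all $y\ne x$.
\item[M] \textit{Majority principle.} If each member of $X\subset A$ beats each member of $A\setminus X$, then $r_x<r_y$ for $x\in X$ and $y\notin X$.
\item[W] \textit{Paths, winner form.} If $M^*_{xy}>M^*_{yx}$ for all $y\ne x$, then $r_x<r_y$ for all $y\ne x$.
\item[P] \textit{Paths, ranking form.} If $M^*_{xy}>M^*_{yx}$, then $r_x<r_y$.
\end{itemize}
Condition P implies W and M (for the latter see \cite[\S\,15]{cms}), and each of these implies C. Let $d_{\rm C}(N,V)$ be the least degree of a rating that satisfies~C, and put
\[
\lo_{\rm C}(N)=\liminf_{V\to\infty}\frac{d_{\rm C}(N,V)}{\ln V},\qquad
\hi_{\rm C}(N)=\limsup_{V\to\infty}\frac{d_{\rm C}(N,V)}{\ln V}.
\]
The same notation will be used for M, W and P.

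\paragraph{1.3}
The main result is the following.

\begin{theorem}\label{main}\leavevmode
\begin{itemize}
\item[\textup{(a)}] One has $1/6\le\lo_{\rm C}(N)\le\hi_{\rm C}(N)<\infty$ for every $N\ge3$. As $N\to\infty$, both quantities are $(1+o(1))\,\pi^{-2}N\ln N$.
\item[\textup{(b)}] For every $N\ge3$, \ $N(N-2)/10\le\lo_{\rm M}(N)\le\hi_{\rm M}(N)\le N^2/2$.
\item[\textup{(c)}] For every $N\ge8$, \ $\frac1{56}\binom{N-6}{2}^2\le\lo_{\rm W}(N)\le\hi_{\rm P}(N)\le N^4/2$. The last inequality holds for every $N\ge3$.
\end{itemize}
\end{theorem}

The ratings of \cite{cms} are functions on the simplex of the relative frequencies of the $N!$ orders. Conditions C and M make sense there too, and the next two results concern that setting.

\begin{theorem}\label{smooth}
Let $r$ be a rating of class $C^k$ on the open simplex that satisfies \textup{C}. At every point where three options $a,b,c$ are tied with each other and beat all the rest, $r_a-r_b$ vanishes together with its derivatives of order at most $k$. In particular, no real-analytic rating satisfies \textup{C}. On the other hand, there is a $C^\infty$ rating that satisfies \textup{M}.
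\end{theorem}

\begin{theorem}\label{ties}
Let $r$ be a continuous rating on the closed simplex that satisfies \textup{M}, such as the rank-like CLC rating, and let $V$ be even. Any rating for $V$ voters that orders the options as $r$ does, ties included, has degree at least $\lfloor V/8\rfloor$.
\end{theorem}

\paragraph{1.4}
The lower bounds assume no symmetry between the options, and they allow the rates to depend on the whole profile. The ratings that give the upper bounds are permutation equivariant and depend only on the margins. In Theorem~\ref{main} the limit in $V$ is taken first. We make no claim about how large $V$ must be in terms of $N$, and the best constants in (b) and (c) remain undetermined.

The results of \cite{mp,os,sh} concern one polynomial whose sign is prescribed. Conditions C and M are of another kind. Whatever they prescribe about a single difference $r_y-r_x$ is achieved by $M_{xy}$, which has degree one. The whole difficulty is that all these differences must derive from $N$ numbers. Condition W does prescribe a conjunction of two comparisons on certain families of profiles. Here the new point is that the coefficient $N^4$ is the square of the number of margins. It arises from comparisons that are far from being linearly independent.

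\section{Heuristic outline}

\paragraph{2.1}
There is a positive polynomial $p$ of degree about $\ln V$ such that $p(-t)$ is much smaller than $p(t)$ for $1\le t\le 2V$. Weigh each total order by the product of $p(M_{xy})$ over its pairs. Orders that go against a majority then get little weight, and the mean ranks satisfy M. For condition P we do the same with the orders of the \emph{pairs} of options. This accounts for the exponents $2$ and~$4$.

\paragraph{2.2}
A margin ranges over about $\ln V$ orders of magnitude. If the degree is small in comparison, then at some of these magnitudes one monomial outweighs all the others. Changing the signs of the margins can then do little more than preserve or reverse the rating. This is not enough to let each of three options win.

\paragraph{2.3}
To obtain the dependence on $N$ one must show that the costs of different margins add up. We locate a leading monomial and look at the rating near the magnitudes where it leads. In the limit $V\to\infty$, the variables with small exponents give rise to Laurent series whose coefficients decay like a Gaussian. Condition M forbids two such variables with a common option. Condition C forbids a large star of them.

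\paragraph{2.4}
For the method of paths we show that one difference of rates nearly vanishes, to an order proportional to $\ln V$, wherever three margins on disjoint pairs coincide. For $n$ variables this costs a degree of order $n^2\ln V$, and here $n$ is of order $N^2$.

\section{Some terminology and notation}

Fix an orientation of each pair of options and let $E$ be the set of these oriented pairs. For $t\in\mathbb R^E$ we put $t_{yx}=-t_{xy}$. We follow McGarvey \cite{mg} in using the couple of votes
\[
x\succ y\succ z_1\succ\dots\succ z_{N-2},\qquad z_{N-2}\succ\dots\succ z_1\succ x\succ y,
\]
which adds $2$ to $M_{xy}$ and does not affect the other pairs. Put
\[
B=\lfloor V/(4|E|)\rfloor,\qquad L=\ln B=\ln V+O(1).
\]
Given an integer point $t\in[-B,B]^E$, take $B+t_{xy}$ couples for every ordered pair $xy$. Complete the electorate, independently of $t$, with pairs of opposite votes and at most one further vote. Then $|M_{xy}-4t_{xy}|\le1$, so that
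\begin{equation}\label{transfer}
t_{xy}>0\ \Longrightarrow\ M_{xy}>0,\qquad t_{xy}>t_{pq}\ \Longrightarrow\ M_{xy}>M_{pq}.
\end{equation}
The profile is an affine function of $t$. A rating of degree $d$ thus yields a polynomial map $r(t)$ of degree at most $d$. Under condition C its components are not all equal.

We use multi-index notation, with $|l|=\sum_e l_e$. Orthants are open, and we say that $x$ beats $y$ on an orthant when the coordinate $xy$ is positive there. The \textbf{spread} of a vector is the seminorm $\max_{x,y}|w_x-w_y|$. In estimates for $V\to\infty$, the implied constants may depend on anything that does not vary with $V$.

\begin{lemma}\label{interp}
Let $g$ be a polynomial in one variable of degree at most $d$. Assume that $|g|\le1$ at $d+1$ points of $[-1,1]$ with equal spacing $h\ge\gamma/(d+1)$. Then its coefficients are at most $(4e/\gamma)^d$ in absolute value.
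\end{lemma}
\begin{proof}
By Lagrange's formula, on the unit circle $|g|$ is at most
$\sum_i 2^d/(h^d\,i!\,(d-i)!)=(4/h)^d/d!$. Now use $(d+1)^d\le e^dd!$ and Cauchy's estimate.
\end{proof}

For several variables we will apply this lemma to one variable at a time.

\section{The constructions}

Consider the following variant of Newman's polynomial \cite{ne}:
\[
p(t)=1+\prod_{j=0}^{\lceil\log_9 2V\rceil}(t+9^j)^2 .
\]
Its degree is less than $\ln V$ for large $V$. For $1\le s\le9$ one has $(s-1)(9-s)\le\frac14(s+1)(9+s)$. Let $1\le t\le2V$. Looking at the two factors whose powers of $9$ enclose $t$, we get $p(-t)\le1+p(t)/16$. Since $p(t)>400$, it follows that
\begin{equation}\label{newman}
0<p(-t)<p(t)/15\qquad(1\le t\le2V).
\end{equation}

Let $J$ be a finite set and $(D_{ij})_{i,j\in J}$ an antisymmetric integer matrix with $|D_{ij}|\le2V$. To every total order $\omega$ on $J$ we attach the weight
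\[
W_\omega=\prod_{i\text{ before }j\text{ in }\omega}p(D_{ij}),
\]
in the manner of the likelihoods of Condorcet and Mallows \cite{ma,yo}. Assume that $J$ is split into $X$ and $Y$, with $D_{ij}>0$ for $i\in X$ and $j\in Y$. Let $\omega^\circ$ be the order obtained from $\omega$ by moving $X$ ahead of $Y$ without reordering either set. Let $\inv\omega$ be the number of pairs on which $\omega$ and $\omega^\circ$ differ.

\begin{lemma}\label{average}
Assume that $g(\omega^\circ)\ge c(\omega^\circ)>0$ and $g(\omega)\ge-5^{\inv\omega}c(\omega^\circ)$ for every $\omega$. Then $\sum_\omega W_\omega\,g(\omega)>0$.
\end{lemma}
\begin{proof}
Fix $\omega^\circ$. An order $\omega$ that leads to it is determined by how many members of $Y$ precede each member of $X$. If $\inv\omega=k\ge1$, these numbers form a partition of $k$, so there are at most $2^{k-1}$ such orders. By \eqref{newman}, each has $W_\omega<15^{-k}W_{\omega^\circ}$. The claim follows from $\sum_{k\ge1}2^{k-1}3^{-k}=1$.
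\end{proof}

\begin{proposition}\label{upM}
$\hi_{\rm M}(N)\le N^2/2$.
\end{proposition}
\begin{proof}
Take $J=A$ and $D=M$, and put $r_x=\sum_\omega W_\omega\,\kappa_x(\omega)$, where $\kappa_x(\omega)$ is the rank of $x$ in $\omega$. The degree is at most $\binom N2\deg p$. In the situation of condition M one has $\kappa_x\le|X|+\inv\omega$ and $\kappa_y\ge|X|+1-\inv\omega$. So Lemma~\ref{average} applies with $g=\kappa_y-\kappa_x$ and $c=1$.
\end{proof}

\begin{proposition}\label{upP}
$\hi_{\rm P}(N)\le N^4/2$.
\end{proposition}
\begin{proof}
Let $J$ be the set of the $N(N-1)$ ordered pairs of different options, and let $D_{ef}=M_e-M_f$. Consider an order $\omega=(a_1b_1,a_2b_2,\dots)$ on $J$. Write $x\to_jy$ when $x=y$ or the first $j$ pairs contain a path from $x$ to $y$. With brackets denoting truth values, put
\[
\phi_j(x)=[x\to_ja_j]-[b_j\to_jx],\qquad
s_x(\omega)=\sum_j5^j\phi_j(x),\qquad
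r_x=-\sum_\omega W_\omega\,s_x(\omega).
\]
The degree is at most $\binom{|J|}2\deg p$.

Fix $x\ne y$, put $g=s_x-s_y$, and let $i=i(\omega)$ be the first index with $x\to_iy$. For $j\ge i$ we have $\phi_j(x)\ge\phi_j(y)$. The terms with $j<i$ contribute at least $-2\sum_{j<i}5^j\ge-5^i/2$ to $g$. Hence $g\ge-5^i/2$. Moreover, the choice of $i$ gives $x\to_ia_i$ and $b_i\to_iy$, so that
\[
\phi_i(x)-\phi_i(y)=2-[y\to_ia_i]-[b_i\to_ix].
\]
Unless $y\to_ix$, this is at least $1$, and then $g\ge5^i/2$.

Assume now that $M^*_{xy}>M^*_{yx}$, and take $X=\{e\in J\mid M_e\ge M^*_{xy}\}$. This set contains a path from $x$ to $y$ and none from $y$ to $x$. Therefore $g(\omega^\circ)\ge c(\omega^\circ):=5^{i(\omega^\circ)}/2$. The first $i(\omega^\circ)$ pairs of $\omega^\circ$ lie among the first $i(\omega^\circ)+\inv\omega$ pairs of $\omega$. So $i(\omega)\le i(\omega^\circ)+\inv\omega$, and Lemma~\ref{average} gives $r_x<r_y$.
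\end{proof}

For condition C we use the construction of \cite{brs}, taking care of the constant.

\begin{proposition}\label{upC}
$\hi_{\rm C}(N)\le(1+o(1))\,\pi^{-2}N\ln N$ as $N\to\infty$.
\end{proposition}
\begin{proof}
For $\rho>1$ and $m=\lceil\rho^2\rceil$, let $q(t)=\prod_j(t+e^{j/\rho})^2$, where $-m\le j\le\lceil\rho\ln V\rceil+m$. The function $\psi(s)=-\ln\tanh(s/2)=2\sum_{n\text{ odd}}e^{-ns}/n$ decreases on $(0,\infty)$ and has integral $\pi^2/4$. Let $1\le t\le V$. On each side of $\ln t$, the $i$-th nearest point $j/\rho$ is at distance at most $i/\rho$, for $i\le m$. Therefore
\[
\frac{q(-t)}{q(t)}\le\exp\Big(-4\sum_{i=1}^m\psi(i/\rho)\Big)\le\exp\Big(-4\rho\int_{1/\rho}^{\rho}\psi\Big).
\]
So we can choose $\rho=(1+o(1))\ln N/(2\pi^2)$, independent of $V$, such that this ratio is at most $N^{-1/2}$. Put
\[
r_x=\sum_{y\ne x}q(-M_{xy})\prod_{z\ne x,y}q(M_{xz})\;-\;\sqrt N\,\prod_{z\ne x}q(M_{xz}).
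\]
If $x$ beats every other option, then $r_x<0$, because $(N-1)N^{-1/2}<\sqrt N$. If $x$ is beaten by $y$, then the summand for $y$ alone makes $r_x\ge0$. So C holds. For fixed $N$ the degree is at most $2\rho(N-1)\ln V+O(1)$.
\end{proof}

\section{Dominant terms}

Let $S$ be a finite set and $\rho\in(0,\infty)^S$. We denote by $\cg(\rho)$ the space of real Laurent series $\sum_{l\in\mathbb Z^S}c_lz^l$ such that
\[
\sum_l|c_l|\exp\Big(\sum_e\frac{l_e^2}{2\rho_e}\Big)<\infty .
\]
A single number in place of $\rho$ stands for a constant vector. These spaces increase with $\rho$ and contain all polynomials. Their members converge on $(\mathbb C\setminus\{0\})^S$, so one that vanishes on an orthant is zero. We put $\theta(s)=\sum_{n\in\mathbb Z}e^{-n^2/(2s)}$.

The next lemma uses the maximal term of a series, as in the Wiman--Valiron method \cite{ha}.

\begin{lemma}\label{dominant}
Let $F=\sum c_lz^l$ be a vector of series in $\cg(\rho)$, and let $\|\cdot\|$ be a seminorm that does not vanish on all the $c_l$. Then there exist $\tau\in(0,\infty)^S$, $n\in\mathbb Z^S$, $K>0$ and a vector $w$ with $\|w\|=1$ such that, for every $\sigma\in\{-1,1\}^S$,
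\[
\|\sigma^nF(\sigma\tau)/K-w\|\le\eta:=\prod_e\theta(\rho_e)-1.
\]
\end{lemma}
\begin{proof}
Let $l=n$ maximize $\|c_l\|\exp\sum_e l_e^2/(2\rho_e)$. Put $\tau_e=\exp(n_e/\rho_e)$, $K=\|c_n\|\tau^n$ and $w=c_n/\|c_n\|$. Then $\|c_l\|\tau^l\le K\exp(-\sum_e(l_e-n_e)^2/(2\rho_e))$. Add up over $l\ne n$.
\end{proof}

\begin{lemma}\label{three}
In either of the following cases one has $F_a=F_b=F_c$.
\begin{itemize}
\item[\textup{(a)}] $F_a,F_b,F_c\in\cg(1/6)$ have the variables $z_{ab},z_{bc},z_{ca}$. On each orthant where one option $x$ beats the other two, $F_x=\min(F_a,F_b,F_c)$.
\item[\textup{(b)}] $F_a,F_b,F_c\in\cg(1/5)$ have two variables. Each of the three lies weakly between the other two on some orthant.
\end{itemize}
\end{lemma}
\begin{proof}
Assume the contrary and apply Lemma~\ref{dominant} with the spread. Since $\theta(1/6)<1.1$ and $\theta(1/5)<1.17$, in both cases $\eta<1/2$. Name the options so that $w_a\le w_c\le w_b=w_a+1$.

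Part (a). If $a$ beats the other two on the orthant $\sigma$, then $\sigma^n=1$. If $b$ does, then $\sigma^n=-1$. If $c$ does, then $\sigma^n=1$ implies $w_c-w_a\le\eta$, whereas $\sigma^n=-1$ implies $w_b-w_c\le\eta$, and these two inequalities are incompatible. So $\sigma^n$ takes the same value on the two orthants where a given option wins. These orthants differ only in the sign of the opposite pair. Hence all entries of $n$ are even, which contradicts what we found for $b$.

Part (b). One of $w_a,w_b$ is at distance at least $1/2$ from the other two entries. The corresponding component of $F$ is strictly the largest or strictly the smallest at every point $\sigma\tau$, against the hypothesis.
\end{proof}

\section{Smoothness and ties}

\begin{proof}[Proof of Theorem~\ref{smooth}]
Choose affine coordinates $(z,u)$ on the simplex, where $z$ consists of the three relative margins between $a,b,c$. Let $(0,u)$ be a point as in the statement. Suppose that $z\mapsto(r_a-r_c,\,r_b-r_c,\,0)(z,u)$ has a non-zero Taylor term of order at most $k$. Its lowest homogeneous part $F$, say of degree $j$, is the limit of $\epsilon^{-j}$ times its value at $\epsilon z$ as $\epsilon\downarrow0$. By condition C, $F$ satisfies the hypothesis of Lemma~\ref{three}.(a). So $F=0$, a contradiction.

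The derivatives in $z$ thus vanish for an open set of values of $u$, and hence so do the mixed ones. For an analytic rating this would give $r_a\equiv r_b$, against~C.

For the last assertion, let $\chi(s)=e^{-1/s}$ for $s>0$ and $\chi(s)=0$ otherwise, and put
\[
r_x=-\sum_{X\ni x}\ \prod_{p\in X,\,q\notin X}\chi(M_{pq}/V).
\]
The non-zero terms correspond to the sets $X$ whose members beat all non-members. These sets are nested, and M follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ties}]
Assume that all margins from a set $X$ to its complement are non-negative. Mixing in a small proportion of a vote that begins with $X$ makes them positive. By continuity, $r_x\le r_y$ for $x\in X$ and $y\notin X$.

Let $B=\lfloor V/8\rfloor\ge1$, and suppose that $\tilde r$ has degree less than $B$ and orders the options as $r$ does. Consider profiles whose votes all begin with $a,b,c$ in some order. Using couples as in section~3 for the pairs $ac$ and $bc$ only, we get an affine family of profiles with
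\[
M_{ab}=0,\qquad M_{ac}=4s,\qquad M_{bc}=4t\qquad(s,t\in\mathbb Z,\ |s|,|t|\le B).
\]
For $s,t>0$ we have $\tilde r_a=\tilde r_b<\tilde r_c$. The polynomial $\tilde r_a-\tilde r_b$ thus vanishes on a $B\times B$ grid, and hence identically. For $s>0>t$, the sets $X=\{a\}$ and $X=\{a,c\}$ give $\tilde r_a\le\tilde r_c\le\tilde r_b$. So $\tilde r_a-\tilde r_c$ also vanishes on a $B\times B$ grid, and hence identically. This is a contradiction.
\end{proof}

\section{Passing to the limit}

From now on we work under the following \textbf{standing hypothesis}: for a sequence of values $V\to\infty$ we are given polynomial maps $r(t)$ as in section~3, whose components are not all equal and have degree at most $d=\lfloor\Delta L\rfloor$. If one of the quantities $\lo(N)$ is less than $\Delta$, then there is such a sequence that comes from ratings satisfying the corresponding condition. The dependence on $V$ is left out of the notation.

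\begin{proposition}\label{limit}
Let $\beta_j,\rho_j$ be finitely many positive numbers with $\sum_j\beta_j/\rho_j<1$. There exist sets $H_j\subseteq E$ with $|H_j|\le\Delta/\beta_j$, and an equivalence relation $\approx$ on $A$ with at least two classes, that have the following property.

Let $T\subseteq A$ meet at least two classes. Let $S\subseteq E$, and for each $e\in S$ let $\rho_e=\rho_j$ for some $j$ such that $e\notin H_j$. Prescribe a sign for every $e\in E\setminus S$. Then there are series $F_x\in\cg((\rho_e)_{e\in S})$, $x\in T$, such that:
\begin{itemize}
\item[\textup{(a)}] They are not all equal.
\item[\textup{(b)}] $F_x=F_y$ whenever $x\approx y$.
\item[\textup{(c)}] Let $\sigma\in\{-1,1\}^S$. Assume that, for every $V$, one has $r_x\le r_y$ at all integer points of $[-B,B]^E$ with signs $\sigma$ on $S$ and the prescribed signs elsewhere. Then $F_x\le F_y$ on the orthant $\sigma$.
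\end{itemize}
\end{proposition}

\begin{proof}
We pass to subsequences whenever necessary.

\smallskip
Step (1). \textit{Choice of the magnitudes.} Take $\epsilon>0$ and $\alpha>1$ with $2\epsilon+\alpha\sum_j\beta_j/\rho_j\le1$. Let $\varphi$ be a convex function on $[0,\infty)$ with
\[
\varphi'(s)=\epsilon+\alpha\sum_j\min(s,\beta_j)/\rho_j .
\]
Write $r=\sum c_lt^l$, let $\|\cdot\|$ be the spread, and let $l=n$ maximize
\[
\|c_l\|\exp\Big(L^2\sum_e\varphi(l_e/L)\Big).
\]
Put $\tau_e=\exp(L\varphi'(n_e/L))$, which lies in $[B^\epsilon,B^{1-\epsilon}]$. Multiply $r$ by a positive constant so that $\|c_n\|\tau^n=1$. Then
\begin{equation}\label{decay}
\|c_l\|\tau^l\le\exp\Big(-\sum_e\Phi_e(l_e)\Big),
\end{equation}
where $\Phi_e(s)\ge0$ is the excess of $L^2\varphi(s/L)$ over its tangent line at $s=n_e$.

We may assume that each $n_e/L$ converges. Let $H_j$ be the set of $e$ for which the limit is at least $\beta_j$. Since $|n|\le\Delta L$, we have $|H_j|\le\Delta/\beta_j$. On $[0,\beta_j]$ the function $\varphi'$ has slope at least $\alpha/\rho_j$. So there is $\gamma>0$ such that, for large $V$,
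\begin{equation}\label{quadratic}
\Phi_e(s)\ge\alpha\min(|s-n_e|,\gamma L)^2/(2\rho_j)\qquad(e\notin H_j,\ s\ge0).
\end{equation}

Put $\mu_{xy}=\max_l|c_{l,x}-c_{l,y}|\,\tau^l\le1$. We may assume that each $L^{-1}\ln\mu_{xy}$ converges in $[-\infty,0]$. Define $x\approx y$ to mean that the limit is $-\infty$. This is an equivalence relation, because $\mu$ obeys the triangle inequality. It has at least two classes, because $\max\mu_{xy}=1$.

\smallskip
Step (2). \textit{Fixing the variables outside $S$.} From here on $l\in\mathbb N^S$, and $\|\cdot\|$ is the spread over $T$. Write $r=\sum_la_l(t')\,t_S^l$, where $t'$ collects the variables outside $S$. Take $x_0\not\approx y_0$ in $T$, so that $\mu_{x_0y_0}\ge e^{-O(L)}$. Apply Lemma~\ref{interp} in the variables $t_e/\tau_e$ $(e\notin S)$, with nodes given by the first $d+1$ multiples of $\pm\lfloor\tau_e/(d+1)\rfloor$, the sign being the prescribed one. We obtain an integer point $t'$, with the prescribed signs and $|t'_e|\le\tau_e$, at which
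\begin{equation}\label{below}
\max_l\|a_l\|\tau^l\ge e^{-O(L)}.
\end{equation}
Fix this point and put $q(l)=\sum_{e\in S}\min(|l_e-n_e|,\gamma L)^2/(2\rho_e)$. By \eqref{decay} and \eqref{quadratic},
\begin{equation}\label{above}
|a_{l,x}-a_{l,y}|\,\tau^l\le(d+1)^{|E|}\min\big(\mu_{xy},\,e^{-\alpha q(l)}\big).
\end{equation}

\smallskip
Step (3). \textit{Recentring.} Take $1<\alpha'<\alpha$, and let $l=m$ maximize $K_l=\|a_l\|\tau^le^{\alpha'q(l)}$. By \eqref{below}, $K_m\ge e^{-O(L)}$. So \eqref{above} gives $q(m)=O(L)$, that is, $m_e-n_e=O(\sqrt L)$. Put
\[
\tilde\tau_e=\tau_e\exp\big(\alpha'(m_e-n_e)/\rho_e\big),\qquad
b_{l,x}=\frac{(a_{l,x}-a_{l,x_0})\,\tilde\tau^l}{\|a_m\|\,\tilde\tau^m}\quad(x\in T).
\]
Then $\tilde\tau_e\to\infty$ and $\tilde\tau_e=o(B)$. Besides, $|b_{l,x}|\le\|b_l\|$, and
\begin{equation}\label{ratio}
\|b_l\|=\frac{K_l}{K_m}\,\exp\alpha'\Big(q(m)-q(l)+\sum_{e\in S}\frac{(m_e-n_e)(l_e-m_e)}{\rho_e}\Big).
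\end{equation}
If $|l_e-n_e|\le\gamma L$ for all $e\in S$, the large parenthesis is equal to $-\sum_e(l_e-m_e)^2/(2\rho_e)$. For the other $l$ with $|l|\le d$, it is at most $-cL^2+O(L^{3/2})$, with $c>0$. These other terms contribute $o(1)$ to $\sum_lb_lz^{l-m}$ on compact subsets of $(\mathbb R\setminus\{0\})^S$, since their number is polynomial in $L$ and $|z^{l-m}|\le e^{O(L)}$ there.

We may assume that $m$ has a constant remainder $\nu\in\{0,1\}^S$ modulo $2$, and that $b_{m+l}$ converges for each $l\in\mathbb Z^S$ (absent coefficients are zero). By the Gaussian bound just obtained, $\sum_lb_lz^{l-m+\nu}$ converges, uniformly on those compact sets, to a vector $F$ of Laurent series. These belong to $\cg((\rho_e))$ because $\alpha'>1$.

\smallskip
Step (4). \textit{The three properties.} Property (a) holds because $\|b_m\|=1$. If $x\approx y$, then \eqref{above} gives
\[
|a_{l,x}-a_{l,y}|\,\tau^le^{\alpha'q(l)}\le(d+1)^{|E|}\mu_{xy}^{1-\alpha'/\alpha}=o(K_m).
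\]
The identity \eqref{ratio} holds also for $|b_{l,x}-b_{l,y}|$, with the left-hand side above in place of $K_l$. This yields (b).

Finally, $m-\nu$ is even. So the difference between the components $x$ and $y$ of $\sum_lb_lz^{l-m+\nu}$ is a positive multiple of $(r_x-r_y)(\tilde\tau z,t')$. Every point of the orthant $\sigma$ is a limit of points $z$ of that orthant for which $\tilde\tau z$ is an integer point of $[-B,B]^S$. This yields (c).
\end{proof}

\section{The majority principle}

\begin{proposition}\label{lowM}
$\lo_{\rm M}(N)\ge N(N-2)/10$.
\end{proposition}
\begin{proof}
Let $\Delta>\lo_{\rm M}(N)$, and apply Proposition~\ref{limit} with a single pair of numbers $\beta_1<\rho_1=1/5$.

No two different options are equivalent. Indeed, given $x\ne y$, take $T=A$, $S=\emptyset$, and the signs of a total order that begins with $x$ and ends with $y$. We get numbers $F_z$, not all equal, with $F_x\le F_z\le F_y$. So $F_x\ne F_y$, and hence $x\not\approx y$.

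Suppose now that two pairs $\{a,b\}$ and $\{a,c\}$ lie outside $H_1$. Let $S$ consist of them and let $T=\{a,b,c\}$. Prescribe that $b$ beats $c$ and that the members of $T$ beat all other options. On three of the four orthants, condition M forces respectively the orders $abc$, $bac$ and $bca$. By Lemma~\ref{three}.(b) we get $F_a=F_b=F_c$, against property (a).

So the pairs outside $H_1$ are disjoint, and $\Delta/\beta_1\ge|H_1|\ge\binom N2-N/2$. Now let $\beta_1\to1/5$.
\end{proof}

Together with Proposition~\ref{upM}, this proves Theorem~\ref{main}.(b).

\section{The Condorcet principle}

The next lemma rests on the identity by which Stieltjes \cite{st} showed that the lognormal distribution is not determined by its moments.

\begin{lemma}\label{star}
Let $I=\{1,\dots,k\}$. Let $f(z,\zeta)$ be a series in $\cg$ with variables $z_i$ $(i\in I)$ of parameter $\rho$, and one variable $\zeta_{ij}$ of parameter $\rho'$ for each pair in $I$. Assume the following at all real points with non-zero coordinates:
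\begin{itemize}
\item[\textup{(i)}] $f\ge0$ if all the $z_i$ are positive.
\item[\textup{(ii)}] $f\le0$ if, for some $i$, $z_i<0$ and $\zeta_{ij}>0$ for all $j\ne i$.
\end{itemize}
Assume also that $k\ge2e^{\pi^2\rho}$ and that $\eta:=\theta(\rho')^{k(k-1)/2}-1<1/(6k)$. Then $f=0$.
\end{lemma}
\begin{proof}
Let $u_1,\dots,u_k$ be independent normal variables of mean $0$ and variance $1/\rho$, and put $\delta=e^{-\pi^2\rho/2}$. For integer $l$ one has
\begin{equation}\label{stieltjes}
\ex\,e^{lu_i}=e^{l^2/(2\rho)},\qquad
\ex\,[e^{lu_i}\cos\pi\rho u_i]=\delta\,(-1)^l\,e^{l^2/(2\rho)}.
\end{equation}
For $U\subseteq I$, let $z^U$ have coordinates $-e^{u_i}$ for $i\in U$ and $e^{u_i}$ for $i\notin U$. Put $f_U(\zeta)=\ex f(z^U,\zeta)$. The definition of $\cg$ allows us to integrate term by term, and shows that $f_U\in\cg(\rho')$. By \eqref{stieltjes} and (i),
\[
g_i:=\sum_{U\subseteq\{1,\dots,i\}}\delta^{|U|}f_U
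=\ex\Big[f(z^\emptyset,\zeta)\prod_{j\le i}(1+\cos\pi\rho u_j)\Big]\ge0\qquad(0\le i\le k).
\]
Assume that $\zeta_{ij}>0$ for all $j\ne i$. By (ii), $f_U\le0$ whenever $i\in U$, and also
\[
f_{\{i\}}+\delta f_\emptyset=\ex\big[f(z^{\{i\}},\zeta)(1+\cos\pi\rho u_i)\big]\le0 .
\]
For these $\zeta$ we therefore have
\begin{equation}\label{descent}
g_i-g_{i-1}\le\delta f_{\{i\}}\le-\delta^2g_0 .
\end{equation}

Suppose that $f\ne0$. Then $g_0\ne0$, by (i). Apply Lemma~\ref{dominant} to $(g_0,\dots,g_k)$ with the maximum norm, and put $h_i=|w_i|$, so that $\max h_i=1$. Since $g_i\ge0$, we have $|g_i(\sigma\tau)/K-h_i|\le\eta$ for every $\sigma$. Choosing $\sigma$ according to $i$, we deduce from \eqref{descent} that
\[
h_i-h_{i-1}\le-\delta^2h_0+3\eta\qquad(1\le i\le k).
\]
Adding these inequalities up to an index where $h_i=1$ gives $h_0\ge1-3k\eta$. Adding all of them and using $k\delta^2\ge2$ gives $0\le h_k\le-h_0+3k\eta$. So $6k\eta\ge1$, a contradiction.
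\end{proof}

\begin{proposition}\label{lowC}
One has $\lo_{\rm C}(N)\ge1/6$ for all $N\ge3$, and $\lo_{\rm C}(N)\ge(1-o(1))\,\pi^{-2}N\ln N$ as $N\to\infty$.
\end{proposition}
\begin{proof}
Assume that $\Delta>\lo_{\rm C}(N)$ and that Proposition~\ref{limit} is applied with $\rho_1\le1/6$. Then
\begin{equation}\label{triangle}
\text{three options with no pair in $H_1$ are equivalent to each other.}
\end{equation}
Otherwise we could take them as $T$, take their pairs as $S$, let them beat all other options, and contradict Lemma~\ref{three}.(a). If $\Delta<1/6$, we can take $\Delta<\beta_1<\rho_1=1/6$. Then $H_1$ is empty, and \eqref{triangle} leaves only one class. This proves the first claim.

For the second one, fix $0<\epsilon<1/4$ and let $N$ be large. Put
\[
\rho_1=\frac1{8\ln N},\quad\beta_1=\epsilon\rho_1,\qquad
\rho_2=\frac{(1-\epsilon)\ln N}{\pi^2},\quad\beta_2=(1-2\epsilon)\rho_2 ,
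\]
and $\Delta=(1-2\epsilon)N\beta_2$. It suffices to refute $\Delta>\lo_{\rm C}(N)$. Under that assumption, Proposition~\ref{limit} gives
\[
|H_1|\le N\ln^2N/\epsilon,\qquad|H_2|\le(1-2\epsilon)N.
\]

View $H_1$ as an undirected graph, and let $G$ be the set of options with at most $N/4$ neighbours. At most $8\ln^2N/\epsilon$ options lie outside $G$. Two non-adjacent members of $G$ have a common non-neighbour, so they are equivalent by \eqref{triangle}. Any two members of $G$ have a common non-neighbour in $G$. Hence $G$ lies in a single class. Let $a$ be an option outside this class.

At least $\epsilon N$ members of $G$ form with $a$ a pair that is not in $H_2$. By Tur\'an's theorem, a graph with $n$ vertices and $m$ edges has an independent set of size at least $n^2/(n+2m)$. So among these members there is a set $I$ that contains no pair of $H_1$ and has size $k\ge c_\epsilon N/\ln^2N$, with $c_\epsilon>0$. For large $N$ this gives $k\ge2N^{1-\epsilon}=2e^{\pi^2\rho_2}$.

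Let $T=\{a\}\cup I$, and let $S$ consist of all the pairs in $T$. Use $\rho_2$ for the pairs that contain $a$, and $\rho_1$ for the others. Prescribe that the members of $T$ beat all other options. By properties (a) and (b), the series $f=F_i-F_a$ does not depend on $i\in I$ and is not zero. By property (c) and condition C, it satisfies (i) and (ii) of Lemma~\ref{star}, with $z_i=z_{ai}$. Finally, $\theta(\rho_1)\le1+3N^{-4}$, so $\eta\le2N^{-2}<1/(6k)$. That lemma now gives $f=0$, a contradiction.
\end{proof}

Together with Propositions~\ref{upM} and~\ref{upC}, this proves Theorem~\ref{main}.(a).

\section{The method of paths}

In this section we deal with sequences of polynomials of degree $O(L)$ in a fixed number of variables. Such a sequence is called \textbf{negligible} when, for every constant $C$, its coefficients are eventually at most $e^{-CL}$ in absolute value. A fixed linear change of variables multiplies the largest coefficient by at most $e^{O(L)}$, so it preserves this property.

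Let $k=\lfloor L/14\rfloor$. A sequence is \textbf{$k$-flat} along a linear subspace when it differs by a negligible sequence from one that vanishes to order $k$ on that subspace. If the subspace is given by the vanishing of certain coordinates, this says that the terms of degree less than $k$ in those coordinates are negligible. We define $2k$-flat in the same way.

Assume that $N\ge8$ and that the standing hypothesis holds with ratings that satisfy W. Fix two options $a,b$, and let $E_0$ be the set of pairs in $E$ that contain neither of them. Let $Q(s)$ be the positive multiple of $(r_b-r_a)(Bs)$ whose largest coefficient has absolute value $1$.

\begin{lemma}\label{flat}
If $e,f,g\in E_0$ are pairwise disjoint, then $Q$ is $2k$-flat along $s_e=s_f=s_g$.
\end{lemma}
\begin{proof}
Step (1). \textit{A family of profiles.} Split $A$ into $A_a\ni a$ and $A_b\ni b$ so that $e$ goes from $A_b$ to $A_a$, whereas $f$ and $g$ go from $A_a$ to $A_b$. Both sets have at least four members. Choose $a'\in A_a\setminus\{a\}$ and put
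\[
\bar s_{ax}=\bar s_{xa'}=0.8\quad(x\in A_a\setminus\{a,a'\}),\qquad\bar s_{a'a}=0.6 .
\]
Do the same in $A_b$. Put $\bar s_e=\bar s_f=\bar s_g=0.4$, and let $\bar s$ vanish on the remaining pairs.

Let $s$ be within $0.05$ of $\bar s$ in each coordinate, with $Bs$ an integer point. By \eqref{transfer}, strict comparisons between strengths of paths can be read from $s$. The option $a$ reaches the rest of $A_a$ with strength at least $0.75$, and no link into $a$ exceeds $0.65$. The same holds for $b$ and $A_b$. Each of the two sets is strongly connected by links of strength at least $0.55$. So the strongest paths from $A_a$ to $A_b$ have strength $\max(s_f,s_g)$, and those from $A_b$ to $A_a$ have strength $s_e$, whatever their end points.

Put $\xi_1=s_e-s_f$ and $\xi_2=s_e-s_g$, and assume that neither is zero. The winner is $b$ if both are positive, and $a$ otherwise. By condition W,
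\begin{equation}\label{quadrant}
Q<0\ \text{ if }\xi_1,\xi_2>0,\qquad Q>0\ \text{ in the other three quadrants.}
\end{equation}

\smallskip
Step (2). \textit{The low coefficients.} Write $Q=\sum_{l\in\mathbb N^2}q_l(s')\,\xi^l$, where $s'$ collects all coordinates other than $s_f$ and $s_g$. Fix $s'$ within $1/40$ of $\bar s'$, with $Bs'$ an integer point. Then $|q_l|\le e^{O(L)}$. Put $D=\lfloor\log_{25}(B/40)\rfloor$, and let $l=n$ maximize
\[
K_l=|q_l|\,B^{-|l|}\,5^{\,l\cdot l}\qquad\text{over }l\in\{0,\dots,D\}^2.
\]
Consider the four points $\xi=(\pm25^{n_1},\pm25^{n_2})/B$, to which \eqref{quadrant} applies. At these points the term $l$ has absolute value $K_l\,5^{\,n\cdot n-(l-n)\cdot(l-n)}$. Since $(\sum_{j\in\mathbb Z}5^{-j^2})^2<1.98$, the terms $l\ne n$ in the square $\{0,\dots,D\}^2$ add up to at most $0.98\,K_n5^{\,n\cdot n}$. The terms outside the square add up to at most $e^{O(L)}\max_i(25^{n_i}/B)^D$.

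A monomial is negative at an even number of the four points, whereas $Q$ is negative at exactly one. So the term $n$ cannot outweigh all the others. Therefore
\[
K_n\le e^{O(L)}B^{-D}\max_i5^{2Dn_i-n_i^2}\le e^{O(L)}B^{-D}\,5^{D^2}\le e^{O(L)}B^{-D/2}.
\]
Now $D/2=L/(2\ln25)+O(1)$ and $2\ln25<7$. So for $|l|<2k$ and large $V$ we get
\[
|q_l(s')|\le B^{|l|}K_n\le e^{-cL^2},
\]
where $c>0$ does not depend on $s'$. These points $s'$ form a grid of step $1/B$ in a fixed box. By Lemma~\ref{interp}, the coefficients of the polynomials $q_l$ with $|l|<2k$ are at most $e^{-cL^2+O(L)}$.
\end{proof}

\begin{lemma}\label{hermite}
Let $R$ be a non-negligible sequence whose variables include $s_0,\dots,s_m$. Assume that it is $k$-flat along each hyperplane $s_0=s_j$ $(1\le j\le m)$. Then there are exponents $h\ge mk$, depending on $V$, for which the coefficient of $s_0^h$ in $R$ is not negligible.
\end{lemma}
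\begin{proof}
Otherwise the terms of degree at least $mk$ in $s_0$ are negligible, and we may delete them. Let the other variables range over a fixed box in which $s_1,\dots,s_m$ stay apart from each other. Hermite's interpolation formula in the variable $s_0$ gives
\[
R=\sum_{j=1}^m\Pi_jT_j,\qquad\Pi_j=\prod_{i\ne0,j}(s_0-s_i)^k,
\]
where $T_j$ consists of the terms of order less than $k$ in the Taylor series of $R/\Pi_j$ at $s_0=s_j$. The corresponding Taylor coefficients of $1/\Pi_j$ are at most $e^{O(L)}$, by Cauchy's estimate. Those of $R$ are negligible, by flatness. So for every $C$ we eventually have $|R|\le e^{-CL}$ on a fixed box. By Lemma~\ref{interp}, $R$ is negligible, a contradiction.
\end{proof}

The elimination that follows is related to the work of Li and Li \cite{li} on polynomials that vanish whenever several variables coincide. Here the vanishing is only approximate and its order grows with $V$.

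\begin{proposition}\label{lowW}
For $N\ge8$ one has $\lo_{\rm W}(N)\ge G^2/56$, where $G=\binom{N-6}2$.
\end{proposition}
\begin{proof}
We successively remove variables of $E_0$. At each stage we keep a non-negligible sequence $R$ that is $2k$-flat along $s_e=s_f=s_g$ for all pairwise disjoint $e,f,g\in E_0$ that remain. By Lemma~\ref{flat} we can start with $R=Q$.

Assume that $m<G$ variables have been removed, and choose a remaining $e\in E_0$. Any two disjoint pairs of $E_0$ are both disjoint from exactly $G$ pairs of $E_0$, of which at least $G-m$ remain. In particular, at least $G-m$ remaining pairs are disjoint from $e$.

Case (i): $R$ is $k$-flat along $s_e=s_f$ for every remaining $f\in E_0$ disjoint from $e$. By Lemma~\ref{hermite}, the coefficient of some power $s_e^h$ with $h\ge k(G-m)$ is not negligible. We take it as the new $R$ and remove $e$.

Case (ii): flatness fails for some such $f$. Replace the coordinate $s_f$ by $s_f-s_e$. For suitable exponents $i<k$, the coefficient $R'$ of $(s_f-s_e)^i$ is not negligible. Let $g\in E_0$ be a remaining pair disjoint from $e$ and $f$. Since $R$ is $2k$-flat along $s_e=s_f=s_g$ and $i<k$, the sequence $R'$ is $k$-flat along $s_e=s_g$. By Lemma~\ref{hermite}, the coefficient in $R'$ of some power $s_e^h$ with $h\ge k(G-m)$ is not negligible. We take it as the new $R$ and remove $e$ and $f$.

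These operations act only on the removed variables, and they send negligible sequences to negligible ones. So they preserve flatness along the triples that remain. Each stage lowers the degree bound by at least $k(G-m)$ and raises $m$ by at most $2$. The final $R$ is non-zero for infinitely many $V$, and for these values
\[
\Delta L\ge k\,\big(G+(G-2)+(G-4)+\cdots\big)\ge kG^2/4,
\]
where the sum runs over the positive terms. Since $k/L\to1/14$, every $\Delta>\lo_{\rm W}(N)$ satisfies $\Delta\ge G^2/56$.
\end{proof}

Together with Proposition~\ref{upP}, this proves Theorem~\ref{main}.(c).

\end{document}
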